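\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{prob}{Problem}
\newtheorem*{Def}{Definition}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\EE}{\mathcal E}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\sigma_{\rm ess}}
\newcommand{\fc}{f_{\rm co}}
\newcommand{\fe}{f_{\rm ess}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\begin{frontmatter}

\title{The price of continuity in indefinite least squares\\ with quadratic constraints}
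\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An indefinite least squares problem is considered on a quadratic cone where the quadratic part of the objective is uniformly positive. We determine the supremum of the fractions of the optimal decrease that can be guaranteed by a feasible point depending continuously on the data. For one constraint, with both forms indefinite, it is an explicit quotient of spectral gaps of the associated pencil. If positive, it is approached within $\eps$ by maps with Lipschitz constant $O(1/\eps)$, and this order is sharp when the operator defining the objective is injective. Under the same injectivity assumption, an exact formula is obtained for any finite number of constraints.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A minimization problem is well posed if its solution exists, is unique, and varies continuously with the data. For nonconvex quadratic programs in Hilbert spaces, the first two properties have been related to the spectral theory of operator pencils. Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GMM} did this for the following problem.

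\begin{prob}\label{pb1}
Let $\HH$ be a Hilbert space and $\KK,\EE$ Krein spaces. Let $T:\HH\to\KK$ be bounded with closed range, and $V:\HH\to\EE$ bounded and onto. For $(w_0,x_0)\in\KK\times\HH$, minimize
\[
J(y)=[T(x_0+y)-w_0,\,T(x_0+y)-w_0]
\]
over the cone $\C=\{y\in\HH:[Vy,Vy]=0\}$.
\end{prob}

Suppose that $A=T^\#T$ and $B=V^\#V$ are indefinite and that $N(T)\cap N(V)=\{0\}$. By \cite[Thm.~4.10]{GMM}, minimizers exist for all data exactly when two conditions hold. The form of $A$ must be uniformly positive on $\C$, and both endpoints of
\[
[\rho_-,\rho_+]=\{\lambda\in\RR:A+\lambda B\ge0\}
\]
must be eigenvalues of the pencil. The minimizer is then unique on an open dense set of data \cite[Thm.~5.4]{GMM}.

Since the exceptional set is nowhere dense, one might hope to remove it at a small cost in accuracy, and so obtain a nearly optimal point which is continuous in \emph{all} the data. We compute this cost, and it need not be small. Accuracy is measured by the fraction of the optimal decrease, as is customary for trust region steps \cite{MS}.

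\begin{prob}\label{pb2}
Find the supremum $c_*$ of those $c\in[0,1]$ for which there is a continuous map $\varphi:\KK\times\HH\to\C$ such that
\[
J(0)-J(\varphi(w_0,x_0))\ \ge\ c\,\Big(J(0)-\inf_{\C}J\Big)\qquad\text{for all }(w_0,x_0).
\]
\end{prob}

The sequels to \cite{GMM} treat solvability under a general quadratic constraint \cite{GMM2} and positive semidefinite combinations of several operators \cite{GMM3}. Explicit projections onto particular quadrics are given in \cite{BLW}. The work closest to Problem \ref{pb2} belongs to approximation theory. Asplund \cite{Asp} showed that a Chebyshev set in a Hilbert space is convex if its metric projection is continuous. Kainen, K\r{u}rkov\'a and Vogt \cite{KKV} found obstructions to continuous near-best approximation, and Tsar'kov \cite{Ts} characterized topologically the sets admitting continuous selections with arbitrarily small error. These results address whether the loss can be made negligible. As far as we know, its exact value has not been computed for quadratic cones.

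\medskip

The contents are as follows. Section \ref{sec2} fixes the notation and constructs a Lipschitz field of unit vectors almost orthogonal to their argument. Section \ref{sec3} derives, from the fixed point theorems of Brouwer and Banach, the inequality behind all our impossibility results.

Section \ref{sec4} solves Problem \ref{pb2} when $A$ and $B$ are indefinite and $A$ is uniformly positive on $\C$. Let $\tau_-\le\tau_+$ be the endpoints, possibly infinite, of the interval of those $\lambda$ for which $A+\lambda B$ has nonnegative essential spectrum and is nonnegative on $N(T)$. Theorem \ref{thm1} states that
\[
c_*=\frac{\rho_+-\rho_-}{\max\{\tau_+-\rho_-,\ \rho_+-\tau_-\}}.
\]
For $0<\eps<c_*$, the fraction $c_*-\eps$ is achieved with Lipschitz constant $O(1/\eps)$. If $T$ is injective, this order cannot be improved as $\eps\to0$. Thus existence requires $\rho_\pm$ to be eigenvalues, whereas $c_*=1$ requires them to lie in the essential spectrum. Problems which are solvable for all data realize every value $c_*\in[0,1]$.

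Section \ref{sec5} allows any finite number of constraints, with $T$ injective and $A$ uniformly positive on the cone. Theorem \ref{thm2} characterizes when $c_*=0$. In the remaining case, it expresses $c_*$ by comparing the convex envelope of the problem with a function determined by the essential spectrum. No absence of a duality gap is assumed. Section \ref{sec6} applies the results to mixed splines.

\section{Preliminaries}\label{sec2}

Hilbert spaces are complex and separable. The range and nullspace of an operator $S$ are $R(S)$ and $N(S)$, and $S^\#$ is its adjoint with respect to the indefinite inner products. A selfadjoint operator is \emph{positive definite} if it is positive semidefinite and invertible. We put $\sup\varnothing=-\infty$ and $\inf\varnothing=+\infty$.

A bounded selfadjoint $S$ satisfies $\se(S)\subseteq[0,\infty)$ if and only if it is the sum of a positive semidefinite operator and a compact one. In that case
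\begin{equation}\label{wlsc}
y_n\rightharpoonup y\quad\Longrightarrow\quad \ip{Sy}{y}\le\liminf_n\,\ip{Sy_n}{y_n}.
\end{equation}

\subsection{Approximate solvers}

Throughout, $T$ has closed range and $A=T^\#T$. To include several constraints, let $B_1,\dots,B_m$ be bounded selfadjoint operators on $\HH$ and put
\[
q(y)=(\ip{B_jy}{y})_{j=1}^m,\qquad \C=\{y\in\HH:q(y)=0\}.
\]
Problem \ref{pb2} makes sense for this cone. The following is assumed in the whole paper.

\begin{hyp}\label{H0}
There is $\alpha>0$ such that $\ip{Ay}{y}\ge\alpha\|y\|^2$ for all $y\in\C$.
\end{hyp}

For $u,y\in\HH$ define
\[
g_u(y)=2\re\ip{y}{u}-\ip{Ay}{y},\qquad v(u)=\sup_{y\in\C}g_u(y).
\]
Then $J(0)-J(y)=g_u(y)$ with $u=T^\#(w_0-Tx_0)$. This vector ranges over the closed subspace $\D=R(T^\#)=N(T)^\perp$.

\begin{Def}
A \emph{$c$-solver} is a map $\varphi:\D\to\C$ such that $g_u(\varphi(u))\ge c\,v(u)$ for all $u\in\D$.
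\end{Def}

The bounded linear surjection $(w_0,x_0)\mapsto u$ has a bounded linear right inverse. Composing with these two maps, we see that $c_*$ is the supremum of those $c\in[0,1]$ admitting a continuous $c$-solver. Lipschitz constants change only by fixed factors between the two formulations.

It suffices to construct solvers on the unit sphere of $\D$. If $\varphi$ is $L$-Lipschitz and bounded by $M$ there, the extension $\varphi(tu)=t\varphi(u)$, $t\ge0$, is $(M+2L)$-Lipschitz and has the same ratio $c$.

Maximizing $g_u$ on each complex line in $\C$ gives
\[
v(u)=\sup\{|\ip{y}{u}|^2:y\in\C,\ \ip{Ay}{y}\le1\}\le\|u\|^2/\alpha .
\]
Hence $\sqrt v$ is a seminorm, and it is a norm if $\C$ spans a dense subspace. We also use the \emph{convex envelope}
\[
\fc(x)=\sup_{u\in\HH}\big(2\re\ip{x}{u}-v(u)\big).
\]
By the Fenchel--Moreau theorem \cite{BC}, it is the largest lower semicontinuous convex function satisfying $\fc(y)\le\ip{Ay}{y}$ on $\C$. In particular $\fc(x)\ge\alpha\|x\|^2$.

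\subsection{Almost orthogonal unit vectors}

The unit sphere of an infinite dimensional normed space is a Lipschitz retract of the ball \cite{BS}. We need an explicit variant of this phenomenon. The idea of working with the tail of a vector comes from the minimal displacement problem, see \cite{GK}.

\begin{lem}\label{omega}
There is a $4$-Lipschitz map $\omega$ from the real space $\ell_2$ into its unit sphere such that, for all $s$, every $\omega_k(s)$ is nonnegative and $\sum_k\omega_k(s)|s_k|\le3$.
\end{lem}

\begin{proof}
Put $\mu_0=\infty$ and, for $k\ge1$,
\[
\mu_k=1+\sum_{j\ge k}s_j^2,\qquad \omega_k=(\mu_k^{-2}-\mu_{k-1}^{-2})^{1/2}.
\]
Since $\mu_k$ decreases to $1$, we have $\sum\omega_k^2=1$. Also,
\[
\omega_k^2\mu_k^{3/2}\le\int_{\mu_k}^{\mu_{k-1}}2t^{-3/2}\,dt,\qquad
s_k^2\mu_k^{-3/2}\le\int_{\mu_{k+1}}^{\mu_k}t^{-3/2}\,dt .
\]
The sums over $k$ are at most $4$ and $2$, respectively. The Cauchy--Schwarz inequality gives $\sum\omega_k|s_k|\le\sqrt8$.

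Next, $\omega_1=1/\mu_1$ and $\omega_{k+1}=|s_k|\gamma_k$, where
\[
\gamma_k=\frac{(\mu_k+\mu_{k+1})^{1/2}}{\mu_k\mu_{k+1}}\le\sqrt2 .
\]
The function $t\mapsto\log(1+t^2)$ is $1$-Lipschitz. So $\log\mu_k$ and $\log(\mu_k+\mu_{k+1})$ are $1$-Lipschitz in $s$, and $\log\gamma_k$ is $\frac52$-Lipschitz. For $h=\|s-s'\|$ it follows that
\[
\|\omega(s')-\omega(s)\|\le\sqrt2\,h+(e^{5h/2}-1).
\]
Subdividing the segment from $s$ to $s'$ yields $\Lip\omega\le\sqrt2+\frac52<4$.
\end{proof}

\section{A necessary condition for the existence of continuous solvers}\label{sec3}

A continuous solver must take values weakly close to points which are far from the cone, and the objective at those values is controlled by $\fc$. For $\delta=0$, the proof below adapts the Galerkin argument for coercive operators of Minty and Browder. Let $P$ be the orthogonal projection onto $\D$.

\begin{prop}\label{nec}
Suppose that $\C$ spans a dense subspace, and let $\varphi$ be a continuous $c$-solver with $c>0$. Let $\delta=0$ or, if $\varphi$ is Lipschitz, let $\delta\ge0$ satisfy $\delta\Lip\varphi<1$. Then, for each $x\in\HH$ with $\fc(x)<\infty$, there is a bounded sequence $(y_n)$ in $\C$ such that $P(y_n-x)\rightharpoonup0$ and
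\begin{equation}\label{eqnec}
\ip{Ay_n}{y_n}+2\delta\|P(y_n-x)\|^2\le \fc(x)/c .
\end{equation}
\end{prop}

\begin{proof}
Let $F$ be a finite dimensional subspace of $\D$ containing $Px$. Denote by $P_F$ its orthogonal projection, and put $Q=P-P_F$. For $u_1\in F$, the equation
\[
u_2=-\delta\,Q\varphi(u_1+u_2)
\]
has a unique solution $u_2\in R(Q)$, which is continuous in $u_1$. This is trivial for $\delta=0$, and otherwise follows from the contraction principle. Set $u=u_1+u_2$ and $y=\varphi(u)$. Since $\ip{y}{u_2}=-\delta\|Qy\|^2$, the definition of a $c$-solver gives
\begin{equation}\label{basic}
c\,v(u)+2\delta\|Qy\|^2+\ip{Ay}{y}\le2\re\ip{y}{u_1}.
\end{equation}
All three terms on the left are nonnegative. Therefore
\[
v(u_1)\le2v(u)+\frac{2\delta^2}{\alpha}\|Qy\|^2\le\Big(\frac2c+\frac\delta\alpha\Big)\,2\re\ip{y}{u_1}.
\]
As $\sqrt v$ is a norm on $F$, the continuous map $u_1\mapsto P_Fy-Px$ satisfies $\re\ip{P_Fy-Px}{u_1}>0$ on a large sphere of $F$. By Brouwer's theorem it has a zero.

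At this zero, $P(y-x)=Qy$ and $\ip{y}{u_1}=\ip{x}{u_1}=\ip{x}{u}$. So \eqref{basic} implies
\[
\ip{Ay}{y}+2\delta\|P(y-x)\|^2\le\frac1c\big(2\re\ip{x}{cu}-v(cu)\big)\le\frac{\fc(x)}c .
\]
Apply this to an increasing sequence of subspaces $F_n$ with dense union in $\D$. The resulting vectors $y_n$ are bounded by Hypothesis \ref{H0}. Since $P(y_n-x)\perp F_n$, we get $P(y_n-x)\rightharpoonup0$.
\end{proof}

\section{The optimal ratio for one quadratic constraint}\label{sec4}

In this section we add the following to Hypothesis \ref{H0}. Existence of minimizers is not assumed.

\begin{hyp}\label{H1}
There is one constraint, given by $B=V^\#V$ with $V$ onto, and both $A$ and $B$ are indefinite.
\end{hyp}

The set
\[
\mathcal I=\{\lambda\in\RR:\ \se(A+\lambda B)\subseteq[0,\infty),\ \ \lambda\ip{Bk}{k}\ge0\text{ for all }k\in N(T)\}
\]
is a closed interval containing $[\rho_-,\rho_+]$. Denote its endpoints by $\tau_-\le\tau_+$, and put
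\begin{equation}\label{c0}
d=\rho_+-\rho_-,\qquad c_0=\frac{d}{\max\{\tau_+-\rho_-,\ \rho_+-\tau_-\}},
\end{equation}
with $c_0=0$ if $\mathcal I$ is unbounded.

We first normalize the pencil, continuing the reduction of \cite[\S4]{GMM}. Since $B$ is indefinite, Hypothesis \ref{H0} implies that $L=A+\rho B$ is positive definite for some $\rho$ \cite[Prop.~2.5]{GMM}. Thus $d>0$. The operator $G=L^{-1/2}BL^{-1/2}$ has closed range, because $V$ is onto. Let $\HH_+,\HH_-,\HH_0$ be its positive, negative and null spectral subspaces. Then
\[
X=L^{-1/2}(|G|+P_{\HH_0})^{-1/2}
\]
is bounded and invertible. Replacing $T,V$ by $TX,VX$ preserves $c_*$, $\rho_\pm$ and $\tau_\pm$, and changes Lipschitz constants by fixed factors. We may therefore assume that
\begin{equation}\label{normal}
A+\lambda B=(\lambda-S_+)\oplus(S_--\lambda)\oplus I\quad\text{on }\HH_+\oplus\HH_-\oplus\HH_0,
\end{equation}
with $S_\pm$ bounded and selfadjoint. Writing $y=y^++y^-+y^0$, we have
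\[
\C=\{y:\|y^+\|=\|y^-\|\},\qquad\rho_-=\max\sigma(S_+),\qquad\rho_+=\min\sigma(S_-).
\]

Since $A$ is indefinite, $0\notin[\rho_-,\rho_+]$. Changing the sign of $B$ affects neither $\C$ nor $c_0$, so we assume $\rho_->0$. Then $N(T)\subseteq N(A)=N(S_+)\subseteq\HH_+$, and
\begin{equation}\label{taus}
\tau_+=\inf\se(S_-),\qquad
\tau_-=\begin{cases}\sup\se(S_+)&\text{if }N(T)=\{0\},\\ \max\{0,\sup\se(S_+)\}&\text{otherwise.}\end{cases}
\end{equation}

\subsection{The obstruction}

\begin{prop}\label{upper}
If $\varphi$ is a continuous $c$-solver with $c>0$, then $c\le c_0$. If in addition $T$ is injective and $\varphi$ is Lipschitz, then $c<c_0$ and, in the normalization \eqref{normal},
\[
\Lip\varphi\ \ge\ \frac{2\,c\,c_0}{d\,(c_0-c)} .
\]
\end{prop}

\begin{proof}
Fix $\lambda\in\mathcal I$ and $0<\eps<\rho_-$. Choose a unit vector $e_+$ in the spectral subspace of $S_+$ for $[\rho_--\eps,\rho_-]$, and a unit vector $e_-$ in that of $S_-$ for $[\rho_+,\rho_++\eps]$. Both are orthogonal to $N(T)$. The four vectors $\pm e_+\pm e_-$ belong to $\C$, and the form of $A$ is at most $d+2\eps$ at each of them. By convexity, $\fc(e_\pm)\le d+2\eps$.

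The cone $\C$ spans $\HH$, so Proposition \ref{nec} applies to $x=e_+$ and to $x=e_-$. After passing to a subsequence, $y_n\rightharpoonup x+k$ with $k\in N(T)$. We have $Ak=0$ and $Bk=k\perp x$. Since $y_n\in\C$ and $\lambda\in\mathcal I$, \eqref{wlsc} gives
\[
\liminf_n\,\ip{Ay_n}{y_n}\ge\ip{(A+\lambda B)x}{x}+\lambda\|k\|^2\ge\ip{(A+\lambda B)x}{x}.
\]
The last term is at least $\lambda-\rho_-$ for $x=e_+$, and at least $\rho_+-\lambda$ for $x=e_-$. By \eqref{eqnec},
\begin{equation}\label{gap}
\max\{\lambda-\rho_-,\ \rho_+-\lambda\}\le(d+2\eps)/c .
\end{equation}
Letting $\eps\to0$ and taking the supremum over $\lambda\in\mathcal I$ yields $c\le c_0$.

If $T$ is injective, then $P=I$ and $y_n\rightharpoonup x$. For $x=e_\pm$ we have $\|y_n-x\|\ge\|y_n^\mp\|=\|y_n^\pm\|$, whence $\liminf\|y_n-x\|\ge1$. So $2\delta$ may be added to the left side of \eqref{gap} whenever $\delta\Lip\varphi<1$. This gives $d/c_0+2\delta\le d/c$ for all such $\delta$, which is the second assertion.
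\end{proof}

\subsection{Construction of Lipschitz solvers}

In this subsection $c_0>0$ and $0<\eps\le1$. Constants in $O(\cdot)$ depend only on $T$ and $V$.

The construction has two stages. First we solve the normal equation in a space with two additional coordinates, which keep the multiplier away from $\rho_\pm$. Then we replace these coordinates by approximate eigenvectors. A correction by an approximate eigenvector is classical in the hard case of the trust region problem \cite{MS}. Here the vectors are taken at $\tau_\pm$ instead of $\rho_\pm$, and they move with the data.

\begin{lem}\label{fields}
There are $(4/\eps)$-Lipschitz maps $\xi_\pm$ from $\D$ into the unit spheres of $\HH_\pm$ such that
\[
\|(S_\pm-\tau_\mp)\xi_\pm(u)\|\le\eps,\qquad|\ip{\xi_\pm(u)}{u}|\le3\eps .
\]
\end{lem}

\begin{proof}
If $\tau_\mp\in\se(S_\pm)$, the spectral subspace of $S_\pm$ for $[\tau_\mp-\eps,\tau_\mp+\eps]$ contains an orthonormal sequence $(e_k)$. Put $s_k=|\ip{u}{e_k}|$ and $\xi_\pm(u)=\sum_k\omega_k(s/\eps)e_k$, and apply Lemma \ref{omega}.

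By \eqref{taus}, the only other case concerns $\xi_+$, with $\tau_-=0$ and $N(T)\ne\{0\}$. Then let $\xi_+$ be a constant unit vector of $N(T)$. It is annihilated by $S_+$ and orthogonal to $\D$.
\end{proof}

\begin{lem}\label{virtual}
For each unit vector $u\in\HH$ there is a unique $\lambda\in(\rho_-,\rho_+)$ such that
\[
x=(A+\lambda B)^{-1}u,\qquad t_+=\frac{\eps}{\lambda-\rho_-},\qquad t_-=\frac{\eps}{\rho_+-\lambda}
\]
satisfy
\begin{equation}\label{balance}
\|x^+\|^2+t_+^2=\|x^-\|^2+t_-^2=:r^2 .
\end{equation}
Moreover, $r\le3/d$ and $\min\{t_+,t_-\}\le2\eps/d$. The map $u\mapsto(x,t_+,t_-)$ is $O(1/\eps)$-Lipschitz on the unit sphere.
\end{lem}

\begin{proof}
By \eqref{normal}, the difference of the two sides of \eqref{balance} is continuous in $\lambda$ and decreases strictly from $+\infty$ to $-\infty$. This determines $\lambda$. One of $\lambda-\rho_-$ and $\rho_+-\lambda$ is at least $d/2$. Hence $\min t_\pm\le2\eps/d$ and $r^2\le4(1+\eps^2)/d^2\le9/d^2$. Since $t_\pm\le r$, both distances are at least $\eps d/3$.

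On $\HH\oplus\mathbb C^2$ put
\[
M_\lambda=(A+\lambda B)\oplus(\lambda-\rho_-)\oplus(\rho_+-\lambda),\quad z=(x,t_+,t_-),\quad\hat u=(u,\eps,\eps).
\]
Then $M_\lambda z=\hat u$ and $M_\lambda\ge\min\{1,\eps d/3\}I$. By \eqref{balance}, $\ip{M_\nu z}{z}$ does not depend on $\nu\in\RR$. If primes refer to a second unit vector, expanding with this fact gives
\[
\ip{(M_\lambda+M_{\lambda'})(z-z')}{z-z'}=2\re\ip{\hat u-\hat u'}{z-z'}.
\]
Therefore $\min\{1,\eps d/3\}\,\|z-z'\|\le\|u-u'\|$.
\end{proof}

We can now solve Problem \ref{pb2}.

\begin{thm}\label{thm1}
Under Hypotheses \ref{H0} and \ref{H1}, the following hold:
\begin{enumerate}[label=\roman*)]
\item $c_*=\dfrac{\rho_+-\rho_-}{\max\{\tau_+-\rho_-,\ \rho_+-\tau_-\}}$;
\item there is a constant $K$ such that, for each $0<c<c_*$, some $c$-solver has Lipschitz constant at most $K/(c_*-c)$;
\item if $T$ is injective and $c_*>0$, no $c_*$-solver is Lipschitz, and there is $\kappa>0$ such that every $c$-solver with $c_*/2\le c<c_*$ has Lipschitz constant at least $\kappa/(c_*-c)$.
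\end{enumerate}
\end{thm}

\begin{proof}
By Proposition \ref{upper}, it suffices to assume $c_0>0$ and to prove item ii with $c_0$ in place of $c_*$. Let $u\in\D$ be a unit vector. With the notation of Lemmas \ref{fields} and \ref{virtual}, define
\[
\beta_\pm=\re\ip{x^\pm}{\xi_\pm},\qquad s_\pm=(\beta_\pm^2+t_\pm^2)^{1/2}-\beta_\pm,\qquad y=x+s_+\xi_++s_-\xi_- .
\]
Then $\|y^\pm\|^2=\|x^\pm\|^2+t_\pm^2=r^2$, so $y\in\C$. The quantities $x$, $t_\pm$ and $\xi_\pm$ are $O(1)$ in norm and $O(1/\eps)$-Lipschitz in $u$. Hence so are $\beta_\pm$, $s_\pm$ and $y$.

To estimate $\ip{Ay}{y}$, consider $A'=(\tau_--S_+)\oplus(S_--\tau_+)\oplus I$. For all $z\in\HH$,
\[
\ip{Az}{z}=\ip{A'z}{z}-\tau_-\|z^+\|^2+\tau_+\|z^-\|^2 .
\]
Lemma \ref{fields} gives $\|A'(y-x)\|=O(\eps)$. Consequently,
\[
\ip{Ay}{y}=\ip{Ax}{x}-\tau_-t_+^2+\tau_+t_-^2+O(\eps).
\]
Put $\gamma=\ip{x}{u}=\ip{(A+\lambda B)x}{x}$. By \eqref{balance}, $\gamma=\ip{Ax}{x}+\lambda(t_-^2-t_+^2)$. Using $(\lambda-\rho_-)t_+^2=\eps t_+$ and $(\rho_+-\lambda)t_-^2=\eps t_-$, we obtain
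\begin{equation}\label{energy}
\ip{Ay}{y}=\gamma+(\rho_--\tau_-)t_+^2+(\tau_+-\rho_+)t_-^2+O(\eps).
\end{equation}
By Lemma \ref{virtual}, $t_+^2+t_-^2\le r^2+O(\eps)$. By \eqref{normal},
\[
\gamma\ge(\lambda-\rho_-)\|x^+\|^2+(\rho_+-\lambda)\|x^-\|^2=d\,r^2-\eps(t_++t_-).
\]
Let $\theta=\max\{\rho_--\tau_-,\tau_+-\rho_+\}$, so that $1+\theta/d=1/c_0$. Then \eqref{energy} yields
\[
\ip{Ay}{y}\le\gamma+\theta r^2+O(\eps)\le\gamma/c_0+O(\eps).
\]
Lemma \ref{fields} also gives $\re\ip{y}{u}=\gamma+O(\eps)$. Thus $\varphi(u)=c_0y$ satisfies
\[
g_u(\varphi(u))\ge c_0\gamma-O(\eps).
\]

Finally, every $z\in\C$ satisfies $g_u(z)=2\re\ip{z}{u}-\ip{(A+\lambda B)z}{z}\le\gamma$, so $v(u)\le\gamma$. Also $\gamma\ge\|A+\lambda B\|^{-1}$, which is bounded away from zero on $[\rho_-,\rho_+]$. Hence there is $K_1\ge1$ such that
\[
g_u(\varphi(u))\ge(c_0-K_1\eps)\gamma\ge(c_0-K_1\eps)\,v(u)
\]
whenever $K_1\eps\le c_0$. Take $\eps=(c_0-c)/K_1$ and extend $\varphi$ homogeneously.
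\end{proof}

The extreme values of $c_*$ can be read off from \eqref{taus}.

\begin{cor}\label{extreme}
Under Hypotheses \ref{H0} and \ref{H1}, $c_*=1$ if and only if neither $A+\rho_-B$ nor $A+\rho_+B$ is Fredholm. If $\dim\EE<\infty$, then $c_*=0$.
\end{cor}

\begin{example}\rm
In \cite[Example 1]{GMM}, $\HH=\HH_1\oplus\HH_2\oplus\HH_3$ with nonzero summands, $A=I\oplus(-\frac12I)\oplus I$ and $B=4I\oplus I\oplus(-I)$. That problem is solvable for all data, whatever the dimensions. Here $S_+=(-\frac14I)\oplus\frac12I$ and $S_-=I$, so
\[
c_*=\begin{cases}1&\text{if }\dim\HH_2=\dim\HH_3=\infty,\\ 2/5&\text{if }\dim\HH_1=\dim\HH_3=\infty\text{ and }\dim\HH_2<\infty,\\0&\text{otherwise.}\end{cases}
\]
\end{example}

\begin{example}\rm
Any invertible selfadjoint operators $A,B$ occur in Problem \ref{pb1}: take $T=V=I$ and use their forms as Krein inner products. In \eqref{normal}, let $\HH_0=\{0\}$, $S_+=I$ on $\ell_2$, and $S_-=2\oplus tI$ on $\mathbb C\oplus\ell_2$, with $t\ge2$. Both $\rho_\pm$ are eigenvalues, so minimizers exist for all data. Yet $c_*=1/(t-1)$ takes every value in $(0,1]$.

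Conversely, let $S_+$ and $S_-$ be multiplication by the variable on $L^2(1,2)$ and $L^2(3,4)$. Then some data admit no minimizer, but $c_*=1$.
\end{example}

\section{The optimal ratio for several quadratic constraints}\label{sec5}

We keep Hypothesis \ref{H0} and replace Hypothesis \ref{H1} by the following.

\begin{hyp}\label{H2}
$T$ is injective, $\C$ spans a dense subspace of $\HH$, and $B_1,\dots,B_m$ are linearly independent.
\end{hyp}

Only the injectivity is a real restriction. The other conditions are achieved by compressing to the closed span of $\C$ and discarding redundant constraints. If none remains, $\C$ is a subspace and the minimizer is a bounded linear function of the data.

Write $\lambda\cdot B=\sum_j\lambda_jB_j$, and consider
\[
\Lambda=\{\lambda\in\RR^m:A+\lambda\cdot B\ge0\},\quad
\Lambda_e=\{\lambda\in\RR^m:\se(A+\lambda\cdot B)\subseteq[0,\infty)\}.
\]
We call the constraints \emph{essentially indefinite} if $\se(\lambda\cdot B)$ contains a negative number for every $\lambda\ne0$.

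Let $\W\subseteq\RR\times\RR^m$ be the joint essential numerical range, that is, the set of limits of $(\ip{Ae_n}{e_n},q(e_n))$ along weakly null sequences of unit vectors. By Weyl's criterion and \eqref{wlsc},
\begin{equation}\label{polar}
\lambda\in\Lambda_e\iff a+\lambda\cdot b\ge0\ \text{ for all }(a,b)\in\W .
\end{equation}
If the constraints are essentially indefinite, Weyl's criterion also shows that the vectors $b$ lie in no closed half-space bounded by a hyperplane through $0$. They then generate $\RR^m$ as a convex cone, and
\[
p(\zeta)=\inf\Big\{\sum_it_ia_i:\ (a_i,b_i)\in\W,\ t_i\ge0,\ \sum_it_ib_i=\zeta\Big\}<+\infty
\]
for all $\zeta\in\RR^m$. All sums here are finite.

Call two vectors \emph{separated} if they are orthogonal for the inner product and for the forms of $A,B_1,\dots,B_m$. Projecting a weakly null sequence onto a closed subspace of finite codimension changes it by a norm null sequence. This proves the following fact.

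\begin{enumerate}[label=(S)]
\item Given $(a,b)\in\W$, $\eta>0$ and finitely many vectors, there is a unit vector $e$ separated from all of them, with $|\ip{Ae}{e}-a|\le\eta$ and $|q(e)-b|\le\eta$.
\end{enumerate}

Adding such vectors is the familiar mechanism behind the convexity of $\W$ \cite{LP} and the lossless $S$-procedure of \cite{MT}. The next lemma uses it to meet the constraints exactly, with Lipschitz dependence on the parameters.

\begin{lem}\label{recovery}
Suppose that the constraints are essentially indefinite. Let $\pi:\RR^m\to\RR$ be continuous with $\pi>p$ pointwise, and let $R,\eps>0$. There is a Lipschitz map $Y$ from $\{(x,u):\|x\|,\|u\|\le R\}$ into $\C$ such that
\[
|\ip{Y-x}{u}|\le\eps,\qquad\ip{AY}{Y}\le\ip{Ax}{x}+\pi(-q(x))+\eps .
\]
\end{lem}

\begin{proof}
Let $Z$ be the closed ball in $\RR^m$ with center $0$ and radius $1+\sup_{\|x\|\le R}|q(x)|$. We first find points $(a_i,b_i)\in\W$, $1\le i\le n$, and smooth functions $t_i:Z\to(0,\infty)$ such that
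\begin{equation}\label{coeff}
\sum_it_i(\zeta)b_i=\zeta,\qquad\sum_it_i(\zeta)a_i<\pi(\zeta)\qquad(\zeta\in Z).
\end{equation}
Fix a finite set $\W_0\subseteq\W$ whose second components generate $\RR^m$ as a convex cone. Every finite family containing $\W_0$ has a relation $\sum d_ib_i=0$ with all $d_i>0$, since $-\sum b_i$ is a nonnegative combination of the $b_i$.

Given $\zeta_0\in Z$, choose nonnegative coefficients satisfying \eqref{coeff} at $\zeta_0$. Adjoin $\W_0$ to the family and add a small multiple of such a relation, so that all coefficients become positive. A linear right inverse of $(t_i)\mapsto\sum t_ib_i$ extends them to positive affine functions satisfying \eqref{coeff} near $\zeta_0$. Glue finitely many of these local solutions by a smooth partition of unity. Adding a small positive relation for the resulting family makes all coefficients strictly positive, and preserves \eqref{coeff} because $Z$ is compact.

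Now let $\eta>0$. Applying (S) inductively, choose pairwise separated unit vectors $e_{i,k}$, for $1\le i\le n$ and $k\ge1$, such that
\[
|\ip{Ae_{i,k}}{e_{i,k}}-a_i|\le\eta,\qquad|q(e_{i,k})-b_i|\le\eta .
\]
With $z$ running through the list $u,Ax,B_1x,\dots,B_mx$, put
\[
s_k=\Big(\sum_{i,z}|\ip{z}{e_{i,k}}|^2\Big)^{1/2},\qquad\xi_i=\sum_k\omega_k(s/\eta)\,e_{i,k}.
\]
By Bessel's inequality and Lemma \ref{omega}, the $\xi_i$ are Lipschitz functions of $(x,u)$. They are pairwise separated unit vectors, and
\begin{equation}\label{xis}
|\ip{A\xi_i}{\xi_i}-a_i|\le\eta,\qquad|q(\xi_i)-b_i|\le\eta,\qquad|\ip{z}{\xi_i}|\le3\eta
\end{equation}
for each $z$ in the list.

For $\zeta\in Z$ let $h(\zeta)=\sum_i\sqrt{t_i(\zeta)}\,\xi_i$. Then $q(x+h(\zeta))=q(x)+\zeta+r(\zeta)$, where
\[
r(\zeta)=\sum_it_i(\zeta)\big(q(\xi_i)-b_i\big)+2\sum_i\sqrt{t_i(\zeta)}\,\big(\re\ip{B_jx}{\xi_i}\big)_{j=1}^m .
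\]
The functions $t_i$ and $\sqrt{t_i}$ are Lipschitz on $Z$. By \eqref{xis}, $r$ is bounded by $K\eta$ and is $K\eta$-Lipschitz in $\zeta$, with $K$ independent of $\eta$, $x$ and $u$.

If $K\eta\le\frac12$, the map $\zeta\mapsto-q(x)-r(\zeta)$ is a $\frac12$-contraction of $Z$ into itself. It is Lipschitz in $(x,u)$, uniformly in $\zeta$. So its fixed point $\zeta$ is Lipschitz in $(x,u)$, and $Y=x+h(\zeta)$ is a Lipschitz map into $\C$. From \eqref{coeff} and \eqref{xis},
\[
|\zeta+q(x)|\le K\eta,\quad|\ip{Y-x}{u}|=O(\eta),\quad\ip{AY}{Y}\le\ip{Ax}{x}+\pi(\zeta)+O(\eta),
\]
uniformly in $(x,u)$. As $\pi$ is uniformly continuous on $Z$, a small $\eta$ gives the assertion.
\end{proof}

\begin{lem}\label{support}
If the constraints are essentially indefinite, then $\Lambda_e$ is nonempty and compact, and $p(\zeta)=\max_{\lambda\in\Lambda_e}(-\lambda\cdot\zeta)$.
\end{lem}

\begin{proof}
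The function $p$ is subadditive and positively homogeneous. If $p(0)<0$, then $p\equiv-\infty$. Lemma \ref{recovery} with $\pi=-1$, $x=0$ and $\eps=\frac12$ would then contradict Hypothesis \ref{H0}. So $p(0)=0$, and $0\le p(\zeta)+p(-\zeta)$ shows that $p$ is finite.

A finite sublinear function on $\RR^m$ is the maximum of the linear functionals below it, and these form a nonempty compact set. By \eqref{polar}, the functional $\zeta\mapsto-\lambda\cdot\zeta$ lies below $p$ exactly when $\lambda\in\Lambda_e$.
\end{proof}

For essentially indefinite constraints we may thus define
\[
\fe(x)=\max_{\lambda\in\Lambda_e}\ip{(A+\lambda\cdot B)x}{x}=\ip{Ax}{x}+p(-q(x)).
\]

\begin{thm}\label{thm2}
Assume Hypotheses \ref{H0} and \ref{H2}. If the constraints are not essentially indefinite, then $c_*=0$. If they are, then:
\begin{enumerate}[label=\roman*)]
\item $\displaystyle c_*=\inf_{x\ne0}\frac{\fc(x)}{\fe(x)}>0$;
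\item there is a Lipschitz $c$-solver for each $0<c<c_*$;
\item $c_*=1$ if and only if $\Lambda_e=\Lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
Here $\D=\HH$. Suppose first that $S=\lambda\cdot B$ has nonnegative essential spectrum for some $\lambda\ne0$. By independence, $S\ne0$. Moreover $S$ is not negative semidefinite, since otherwise $\C\subseteq N(S)$. Hence $\ip{Sx}{x}>0$ for some $x$ in the span of $\C$. This $x$ is an average of finitely many vectors of $\C$, so $\fc(x)<\infty$. If $c_*>0$, Proposition \ref{nec} provides $y_n\in\C$ with $y_n\rightharpoonup x$. Since $\ip{Sy_n}{y_n}=0$, this contradicts \eqref{wlsc}.

From now on the constraints are essentially indefinite. Lemma \ref{recovery} with $\pi=p+\eps$ gives
\begin{equation}\label{gain}
g_u(Y(x,u))\ge2\re\ip{x}{u}-\fe(x)-4\eps\qquad(\|x\|,\|u\|\le R).
\end{equation}
As $R$ and $\eps$ are arbitrary, $v(u)\ge2\re\ip{x}{u}-\fe(x)$ for all $x$ and $u$. With $M=\max_{\Lambda_e}\|A+\lambda\cdot B\|$, it follows that
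\[
\alpha\|x\|^2\le\fc(x)\le\fe(x)\le M\|x\|^2,\qquad v(u)\ge\|u\|^2/M .
\]
So the infimum in item i, which we denote by $c_1$, lies in $(0,1]$.

\smallskip
\noindent\textit{i), ii)} Given a continuous $c$-solver with $c>0$ and $x\in\HH$, take $(y_n)$ from Proposition \ref{nec}. For $\lambda\in\Lambda_e$, \eqref{wlsc} gives
\[
\ip{(A+\lambda\cdot B)x}{x}\le\liminf_n\,\ip{Ay_n}{y_n}\le\fc(x)/c .
\]
Therefore $c_*\le c_1$.

For the converse, fix $0<\eps\le1$ and let $x(u)$ be the maximizer of
\[
x\mapsto2\re\ip{x}{u}-\fc(x)/c_1-\eps\|x\|^2 .
\]
It is the value at $u/\eps$ of the proximal map of the convex function $\fc/(2\eps c_1)$. Proximal maps are everywhere defined and nonexpansive \cite{BC}. So $x(u)$ is $(1/\eps)$-Lipschitz, and clearly $x(0)=0$. Take $R=1/\eps$, and define the Lipschitz map $\varphi(u)=Y(x(u),u)$ on the unit sphere.

Let $\|u\|=1$, and let $y\in\C$ satisfy $g_u(y)\ge0$. Then $\|y\|\le2/\alpha$ and $\fc(c_1y)\le c_1^2\ip{Ay}{y}$. Comparing $x(u)$ with $c_1y$, and using \eqref{gain} and $\fe\le\fc/c_1$, we get
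\[
g_u(\varphi(u))\ge c_1g_u(y)-4\eps(1+\alpha^{-2}).
\]
Take the supremum over $y$ and recall that $v(u)\ge1/M$. The homogeneous extension of $\varphi$ is a Lipschitz solver with ratio $c_1-4M\eps(1+\alpha^{-2})$. Since $\eps$ is arbitrary, items i and ii follow.

\smallskip
\noindent\textit{iii)} If $\Lambda_e=\Lambda$, then $\fe$ is convex and continuous, and it equals $\ip{Ay}{y}$ on $\C$. So $\fe\le\fc$ and $c_*=1$.

Conversely, if $c_*=1$, then $\fe=\fc$ is convex. Fix $h\in\HH$ and write $-q(h)=\sum t_ib_i$ with $t_i\ge0$ and $(a_i,b_i)\in\W$. By (S), there are vectors $x_n$ of the form $\sum\sqrt{t_i}\,e_i$, separated from $h$, such that $q(x_n)\to-q(h)$. The inequality $2\fe(x_n)\le\fe(x_n+h)+\fe(x_n-h)$ reduces to
\[
p(-q(x_n))\le\ip{Ah}{h}+p(-q(x_n)-q(h)).
\]
In the limit, $p(q(h))\le\ip{Ah}{h}$. By Lemma \ref{support}, $\ip{(A+\lambda\cdot B)h}{h}\ge0$ for every $\lambda\in\Lambda_e$. Thus $\Lambda_e\subseteq\Lambda$, and the opposite inclusion is trivial.
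\end{proof}

In particular, under these hypotheses $c_*=1$ forces $\Lambda\ne\varnothing$. This is the conclusion of the Krein--\v{S}mul'jan theorem for several operators studied in \cite{GMM3}.

\section{Application: mixed splines}\label{sec6}

Let $U:\HH\to\KK_1$, $W:\HH\to\KK_2$ and $V:\HH\to\EE$ be bounded operators onto Krein spaces, and let $\mu\ne0$ be real. For data $(w_0,x_0)\in\KK_2\times\HH$, the mixed splines problem of \cite[\S6]{GMM} asks to minimize
\[
[Ux,Ux]+\mu[Wx-w_0,Wx-w_0]\quad\text{subject to}\quad[V(x-x_0),V(x-x_0)]=0 .
\]
This is Problem \ref{pb1} for $T=(U,W)$, where $\KK_1\times\KK_2$ carries the inner product $[\cdot,\cdot]_{\KK_1}+\mu[\cdot,\cdot]_{\KK_2}$. Only targets of the form $(0,w_0)$ occur, but this restriction does not help a continuous solver.

\begin{cor}
Suppose that $T=(U,W)$ has closed range and that Hypotheses \ref{H0} and \ref{H1} hold. Then Theorem \ref{thm1} remains valid for solvers defined on the data $(w_0,x_0)\in\KK_2\times\HH$. If moreover $\dim\EE<\infty$, mixed splines exist for all data, but no continuous feasible choice guarantees a fixed positive fraction of the optimal decrease from $x_0$.
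\end{cor}

\begin{proof}
The data enter through $u=\mu W^\#(w_0-Wx_0)-U^\#Ux_0$. Since $U$ is onto, $Ux_0$ and $w_0-Wx_0$ can be prescribed independently. Hence $(w_0,x_0)\mapsto u$ maps onto $R(U^\#)+R(W^\#)=\D$, and the reduction of Section \ref{sec2} applies.

If $\dim\EE<\infty$, then $\HH_\pm$ are finite dimensional and $\rho_\pm$ are eigenvalues of the pencil. Existence follows from \cite[Thm.~4.10]{GMM}, and $c_*=0$ from Corollary \ref{extreme}.
\end{proof}

\end{document}
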